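\documentclass[aps,pra,amsmath,amssymb,reprint,10pt]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\mb}[1]{\mathbb{#1}}

\begin{document}
\title{Entropy and chains of small catalysts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wilming proved that non-decreasing entropy is the only condition for approximately converting one finite-dimensional quantum state into another by a unitary and an exactly returned catalyst. The catalyst is in general very large. We determine how small catalysts can be when arbitrarily many are used one after another. Single qubits suffice for every entropy non-decreasing transition of a $d$-level system, up to error $\epsilon$, once $\log_2\log(d/\epsilon)+O(1)$ empty levels are added to the system. Conversely, a chain of $k$-dimensional catalysts, however long, that moves the spectrum of an $N$-level system by $\delta$ produces entropy at least $k^{-52\cdot 2^N}\delta^2$. For any two fixed states of equal entropy and different spectra the bounds match: as $\epsilon\to0$, the required number of levels is $\log_2\log_k(1/\epsilon)+O(1)$. Both bounds also hold for probability distributions and permutations. We apply them to work extraction, and show that merging a chain of qubit catalysts exactly into one step can require a catalyst of dimension triply exponential in $N$.
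\end{abstract}
\maketitle

A unitary cannot change the spectrum of a quantum state. This restriction largely disappears if the unitary may also act on a \emph{catalyst}, an auxiliary system that can become correlated with the system but must end in its initial reduced state (see Ref.~\cite{Review} for a review). Boes \emph{et al.}\ conjectured that the only remaining constraint is that entropy does not decrease \cite{Boes2019}. Wilming proved this, first up to arbitrarily small errors \cite{Wilming2021} and later exactly, given a strict increase of entropy and no decrease of rank \cite{Wilming2022}.

The price is the size of the catalyst. For an entropy difference $\Delta H$ and error $\epsilon$, the construction of Ref.~\cite{Wilming2021} contains of the order of $\log(1/\epsilon)/\Delta H^2$ copies of the system, an estimate refined in Ref.~\cite{Finite}. Some divergence is unavoidable. Lowering the variance of surprisal by a fixed amount takes $\Omega(\Delta H^{-1/8})$ qubits \cite{Variance}, and related bounds hold in other resource theories \cite{Rubboli}.

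One may hope to avoid large catalysts by proceeding in many steps, each with a fresh catalyst. Sparaciari, Jennings and Oppenheim used such chains to extract work from passive states, but they too let the dimension of each catalyst diverge in order to keep the entropy constant \cite{Sparaciari}. A footnote in Ref.~\cite{Wilming2021} observes that a chain need not be catalytic as a whole, since its catalysts become mutually correlated, and that the entropy theorem nevertheless allows one to merge its steps. This leaves open what a chain can do when its catalysts have bounded dimension. Mutually correlated catalysts have been studied in thermodynamics and for coherence \cite{Lostaglio,Takagi}, as have single catalysts of finite size \cite{Henao} and one finite memory serving many systems \cite{Li}. We know of no earlier answer to this question. In particular, the single-step bound of Ref.~\cite{Variance} controls the change of the state by $\Delta H^{1/4}$, and so becomes empty when summed over arbitrarily many steps.

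This paper gives a construction and a matching lower bound. The entropy theorem remains true with catalysts that are single qubits, provided the system has a few unoccupied levels. With a fixed number of levels and catalysts of bounded dimension it fails, however many steps are taken. We count only the dimensions that interact at one time. The number of steps, and hence the joint dimension of all catalysts, is unrestricted.

\emph{Setting and main results.} We write $H$ for von Neumann and Shannon entropy, with natural logarithms, and $D(\rho,\rho')=\frac12\|\rho-\rho'\|_1$, also for probability vectors. The decreasingly ordered spectra of $\rho,\rho'$ are $p,p'$. We use that $D(p,p')\leq D(\rho,\rho')$, and that in dimension $N$ the Fannes--Audenaert inequality \cite{Audenaert} implies
\begin{align}\label{eq:fannes}
|H(\rho)-H(\rho')|\leq(2+\log N)\sqrt{D(\rho,\rho')}.
\end{align}
Throughout, $d,k,N\geq2$ and $0<\epsilon\leq1/2$.

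\begin{definition}[Catalytic chains]
A \emph{$k$-step} leads from $\rho$ to $\rho'$ if there are a state $\sigma$ of dimension at most $k$ and a unitary $U$ such that $U(\rho\otimes\sigma)U^\dagger$ has marginals exactly $\rho'$ and $\sigma$. A \emph{$k$-chain} is a finite sequence of $k$-steps. For states on $\mb C^d$, let $N_k(\rho,\rho',\epsilon)$ be the least $N\geq d$ such that a $k$-chain on $\mb C^N\supseteq\mb C^d$ leads from $\rho$ to a state within distance $\epsilon$ of $\rho'$.
\end{definition}

The $N-d$ spare levels start empty and end with total population at most $\epsilon$. In between they may be used in any way.

\begin{theorem}[Qubit catalysts suffice]\label{thm:upper}
There is an absolute constant $c$ such that all states on $\mb C^d$ with $H(\rho')\geq H(\rho)$ satisfy
\begin{align}
N_k(\rho,\rho',\epsilon)\leq d+\log_2\big(1+\log_k(d/\epsilon)\big)+c .
\end{align}
\end{theorem}

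For example, one pure ancilla qubit provides $d$ spare levels. For large $d$, qubit catalysts then reach an error of $2d\cdot2^{-2^{d-c}}$. Our second result shows that nothing better than a double exponential is possible.

\begin{theorem}[Entropy production of chains]\label{thm:lower}
If a $k$-chain on $\mb C^N$, of any length, leads from $\rho$ to $\rho'$, then
\begin{align}
H(\rho')-H(\rho)\geq k^{-52\cdot2^N}D(p,p')^2 .
\end{align}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $\rho,\rho'$ be states on $\mb C^d$ with equal entropy and different spectra. Then
\begin{align}
N_k(\rho,\rho',\epsilon)=\log_2\big(1+\log_k(1/\epsilon)\big)+O(1),
\end{align}
where the implied constant depends only on $\rho$ and $\rho'$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound put $\delta=D(p,p')$. We may assume $\epsilon\leq(\delta/2)^8$, since otherwise the main term is bounded. A successful chain moves the spectrum by at least $\delta/2\geq\epsilon^{1/8}$. By \eqref{eq:fannes} it produces entropy at most $k^{2^N}\epsilon^{1/2}$. Theorem~\ref{thm:lower} now gives $1/\epsilon\leq k^{212\cdot2^N}$.
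\end{proof}

Thus, up to an additive constant in the number of levels, one more level is worth as much as doubling the number of qubits in every catalyst. The merging of steps in Ref.~\cite{Wilming2021} is correspondingly expensive. Appendix~\ref{app:merge} gives $2$-chains on $\mb C^N$ whose end points cannot be joined by one step unless its catalyst has $2^{\Omega(2^N)}$ qubits. We first explain where the double exponential comes from and give an application, and then turn to the proofs.

\emph{Analogy with chemical reactions.} Regard the levels as chemical species and their populations as concentrations. A \emph{reaction} is an integer vector $z$ with $\sum_iz_i=0$. Its \emph{order} is $\|z\|_1/2$, and its \emph{affinity}
\begin{align}
A_p(z)=-z\cdot\log p
\end{align}
is the derivative of $H$ at $p$ in the direction $z$. A \emph{move} is a change $p\mapsto p+tz$, $t\geq0$, such that all populations and the affinity of $z$ are positive on the whole closed segment. A \emph{route of order $r$} is a finite sequence of moves whose reactions have order at most $r$.

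A catalyst of dimension about $r$ can drive reactions of order $r$. To produce little entropy, however, we need reactions that are almost tangent to the level sets of $H$, and these have large coefficients. Spare levels can serve as intermediates, present only in traces, that couple small reactions into a large one. They work like the gears of a chemical reaction network \cite{Gears}, and a train of $n$ gears reaches a ratio $2^n$. Moreover, a trace population can be reset at negligible cost. A recursion like those of Savitch and Bennett \cite{Savitch,Bennett} then lets $\log_2n$ levels play all $n$ roles in turn. This accounts for both exponentials.

\emph{Work extraction with small machines.} Let $\mathsf H$ be a Hamiltonian on $\mb C^d$. Suppose that its Gibbs state $\omega$ at some inverse temperature $0<\beta<\infty$ has the same entropy as $\rho$. With a catalyst of unrestricted size, the supremum of the extractable work is $\overline W=\Tr[(\rho-\omega)\mathsf H]$ \cite{Wilming2021}. Let $W_{k,N}$ be the supremum of $\Tr[(\rho-\rho')\mathsf H]$ over the states $\rho'$ on $\mb C^d$ that are limits of end points of $k$-chains on $\mb C^N$ starting from $\rho$. The spare levels are emptied in the limit, so their energies play no role.

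\begin{corollary}\label{cor:work}
If $\rho$ and $\omega$ have different spectra, there are $c_1,c_2,N_0>0$, depending only on $\rho$ and $\mathsf H$, such that for all $k\geq2$ and $N\geq N_0$
\begin{align}
k^{-c_12^N}\leq\overline W-W_{k,N}\leq k^{-c_22^N}.
\end{align}
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:upper} yields a limit state on $\mb C^d$ within $\epsilon$ of $\omega$. Taking $\epsilon=dk^{1-2^{N-d-c}}$ gives the upper bound. For the lower bound let $w$ be the spectrum of $\omega$ and $S$ the relative entropy. Pinsker's inequality and Theorem~\ref{thm:lower} give
\begin{align*}
\beta\,\Tr[(\rho'-\omega)\mathsf H]&=S(\rho'\|\omega)+H(\rho')-H(\rho)\\
&\geq2D(p',w)^2+k^{-52\cdot2^N}D(p,p')^2\\
&\geq\tfrac12k^{-52\cdot2^N}D(p,w)^2.\qedhere
\end{align*}
\end{proof}

\emph{Proof of Theorem~\ref{thm:upper}.} Changes of basis need no catalyst, so we work with probability vectors and permutations. A transposition controlled by a biased bit is a $2$-step. Such T-transforms generate majorization \cite{Marshall}, so a $2$-chain leads from $p$ to any vector that $p$ majorizes. We write $e_i$ for the unit vectors.

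The proof uses three lemmas. The first turns routes into chains. Its part i) uses the cyclic machine of Ref.~\cite{Sparaciari}.

\begin{lemma}[Routes are chains]\label{lem:chains}
i) A route of order $r$ is realized exactly by an $(r+1)$-chain. ii) For $r\geq2$, a route of order $r$ on $n$ levels is realized up to arbitrarily small error by $2$-chains on $n+r$ levels.
\end{lemma}
\begin{proof}
i) Consider a move $p\mapsto p+tz$ of order $s\leq r$. Write $z=\sum_{a\in\mb Z_s}(e_{j_a}-e_{i_a})$, where no $i_a$ equals any $j_b$. The catalyst has states $a\in\mb Z_s$ and one idle state. The permutation exchanges $(i_a,a)$ with $(j_a,a+1)$ for every $a$.

This induces an irreducible walk on $\mb Z_s$, whose stationary law $q$ is positive and continuous in $p$. Stationarity says that $J=p_{i_a}q_a-p_{j_a}q_{a+1}$ does not depend on $a$. If $J\leq0$, multiplying over $a$ would give $A_p(z)\leq0$, so $J>0$. Giving the idle state weight $1-\lambda$, we obtain the step $p\mapsto p+\lambda Jz$ for any $\lambda\in[0,1]$. Since $J$ is bounded away from zero on the segment, finitely many steps cover it.

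ii) Transfer a small population $\eta$ to the new levels, whose unit vectors we call $f_a$. Consider one move as above, doubling $z$ if $s=1$, and permute the new levels so that the first is occupied. Split $z$ into the reactions
\begin{align}
z_a=e_{j_a}-e_{i_a}+f_{a+1}-f_a,\qquad a\in\mb Z_s .
\end{align}
Each drains two levels, with populations $\alpha,\beta$, and feeds two others, with populations $\gamma,\delta$. Apply the permutation from i) for $z_a$, without the idle state and with a catalyst proportional to $(\beta+\gamma,\alpha+\delta)$. This $2$-step adds $J_az_a$, where
\begin{align}
J_a=\frac{\alpha\beta-\gamma\delta}{\alpha+\beta+\gamma+\delta}.
\end{align}
Afterwards $\alpha\beta=\gamma\delta$, so the entropy is maximal on that line. The step therefore raises the entropy unless $J_a=0$. If all $J_a$ vanish and the first $n$ populations are positive, then all $s$ new levels are occupied, and multiplying over $a$ shows that $z$ has affinity zero.

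We always take the step with the largest entropy gain. The new levels hold only $\eta$ in total, so the accumulated amounts of the $z_a$ differ by $O(\eta)$. The first $n$ populations are thus $p+\tau z+O(\eta)$, where $\tau$ is the accumulated amount of $z_1$ and changes by at most $\eta$ per step.

Choose $t_0>0$ such that the populations and the affinity are positive on $p+[-t_0,t]z$. For fixed small $\eta$, compactness bounds the gain away from zero while $\tau\in[-t_0,t]$. Hence $\tau$ leaves this interval after finitely many steps. It cannot leave at $-t_0$, where the entropy is lower than at the start. We arrive at $p+tz+O(\eta)$ and continue with the next move.
\end{proof}

The second lemma, proven in Appendix~\ref{app:route}, supplies a route with polynomially bounded coefficients.

\begin{lemma}[A route to the target]\label{lem:route}
There is an absolute constant $C$ with the following property. If $p,p'\in\mb R^d$ are ordered probability vectors with $H(p)\leq H(p')$, then some route leads from a positive vector majorized by $p$ to a vector within $\epsilon/2$ of $p'$, using only reactions
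\begin{align}\label{eq:form}
n_1(e_i-e_1)+n_2(e_d-e_1)
\end{align}
with integers $|n_1|,|n_2|\leq(d/\epsilon)^C$.
\end{lemma}

The third lemma is the main step.

\begin{lemma}[Gears]\label{lem:gears}
Let $B\geq2$ and $m\geq1$ be integers. Suppose a route from $p$ to $p'$ on $d$ levels uses only reactions \eqref{eq:form} with $|n_1|,|n_2|<B^{2^m}$. Then there are routes of order $7B$ on $d+m+1$ levels that start at vectors majorized by $p$ and end arbitrarily close to $p'$.
\end{lemma}
\begin{proof}
Number the spare levels $0,\ldots,m$, with unit vectors $f_j$ and populations $x_j$. Let $1/\eta$ be a large integer and $\eta_j=\eta^{4^j}$. We begin by transferring the population $\eta_j$ from the first original level to spare level $j$. Put
\begin{align}
b_j=f_j-4f_{j-1}+3e_1,\qquad j=1,\ldots,m .
\end{align}
Cut the given route into short moves $\bar p\mapsto\bar p+\tau z$. Their length is chosen below, independently of $\eta$. We describe how one of them is carried out.

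Let $n=2^m$. Expanding $n_1,n_2$ in base $B$ gives $z=\sum_{t=0}^{n-1}B^t\zeta_t$, with reactions $\zeta_t$ of order at most $2(B-1)$. Assign depth $0$ to the interval $[0,n)$, and depth $j+1$ to the halves of an interval of depth $j<m$. Each integer $0<t<n$ is the midpoint of exactly one such interval. If that interval has depth $j-1$, set $y_t=b_j$. Also set $y_0=y_n=0$. The reactions
\begin{align}
R_t=\zeta_t+By_{t+1}-y_t
\end{align}
have order at most $6B+2\leq7B$. For $I=[l,r)$ they telescope:
\begin{align}
z_I:=\sum_{t\in I}B^tR_t=\sum_{t\in I}B^t\zeta_t+B^ry_r-B^ly_l .
\end{align}
In particular $z_{[0,n)}=z$. If $I$ has depth $j$, then $z_I$ vanishes on the spare levels beyond $j$.

Next we share the affinity of $z$ among the $R_t$. Put $\alpha=A_{\bar p}(z)/\sum_tB^t>0$, and define $\mu_t$ by $\mu_0=0$ and
\begin{align}\label{eq:share}
A_{\bar p}(\zeta_t)+B\mu_{t+1}-\mu_t=\alpha .
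\end{align}
Summing with weights $B^t$ shows that $\mu_n=0$. We want $y_t$ to have affinity close to $\mu_t$ whenever it is used. To \emph{tune level $j$ to $\mu$} means to bring $x_j$ to the value $e^{-\mu}x_{j-1}^4/\bar p_1^3$. We raise $x_j$ with the reaction $f_j-e_1$ and lower it with $5f_{j-1}-f_j-4e_1$.

Put $\tau_0=\tau$ and $\tau_j=\tau\eta_j^2$ for $j\geq1$. To \emph{run} an interval $I$ of depth $j$ means the following.
\begin{enumerate}
\item If $j=m$ and $I=[t,t+1)$, add $\tau_mB^tR_t$.
\item If $j<m$, tune level $j+1$ to $\mu_t$, where $t$ is the midpoint of $I$. Then run the two halves of $I$ alternately, each $\tau_j/\tau_{j+1}$ times.
\end{enumerate}
Apart from tunings, this adds exactly $\tau_jz_I$. We run $[0,n)$, and must check that all operations are moves.

At any moment, the operations of type 1 made so far sum to a combination of vectors $\lambda z_I$, at most two for each depth $j$, with $0\leq\lambda\leq\tau_j$. Their total effect on $x_j$ is therefore $O(\eta_j^2)$. Level $j+1$ is tuned $O(\eta_j^{-2})$ times. As long as $x_j=\Theta(\eta_j)$ for all $j$, each such tuning changes $x_j$ and $p_1$ by $O(\eta_j^4)$. Hence, apart from its own tunings, $x_j$ changes by only $O(\eta_j^2)$ over any period.

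This justifies the assumption $x_j=\Theta(\eta_j)$ by induction over the operations. Explicitly, let $\Gamma$ bound the finitely many numbers $e^{-\mu_t}/\bar p_1^3$ on the whole route, as well as their inverses. For small $\eta$, the ratio $x_j/\eta_j$ then stays in $[1/C_j,C_j]$, where $C_0=2$ and $C_j=2\Gamma C_{j-1}^4$. The original levels stay within $o(1)$ of the segment $\bar p+[0,\tau]z$ as $\eta\to0$.

The tuning reactions have affinities $\log(p_1/x_j)$ and $\log(x_jp_1^4/x_{j-1}^5)$, which both tend to $+\infty$. When $R_t$ is used, each of $t,t+1$ other than $0,n$ is the midpoint of an interval that is currently being run. Say that this interval has depth $j-1$. Since level $j$ was tuned at its start, neither level $j$ nor level $j-1$ has been tuned again, so $x_j$ and $x_{j-1}$ have changed only by factors $1+o(1)$. By \eqref{eq:share}, the affinity of $R_t$ is thus $\alpha+O(\tau)+o(1)$.

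Here $\alpha$ is bounded away from zero along the given route, and the constant in $O(\tau)$ depends only on that route, $B$ and $m$. We first choose $\tau$ small and then let $\eta\to0$. All affinities are then positive, and the end point tends to $p'$.
\end{proof}

To prove Theorem~\ref{thm:upper}, take $B=\max\{2,\lfloor(k-1)/7\rfloor\}$, so that $B\geq k^{1/5}$. Let $m\geq1$ be minimal with $B^{2^m}>(d/\epsilon)^C$. Then $m\leq\log_2(1+\log_k(d/\epsilon))+O(1)$. Lemmas~\ref{lem:route} and \ref{lem:gears} give routes of order $7B$ whose starting points are reached by T-transforms. If $k\geq15$, then $7B+1\leq k$ and Lemma~\ref{lem:chains}~i) applies. Otherwise $7B=14$, and Lemma~\ref{lem:chains}~ii) applies with $14$ further levels. In both cases, a state on $\mb C^d$ within $\epsilon/2$ of $\rho'$ is a limit of end points of $k$-chains on at most $d+m+15$ levels.\hfill$\square$

\emph{Proof of Theorem~\ref{thm:lower}.} We need a function of the spectrum whose change in one step is bounded \emph{linearly} in the entropy production, so that the bound can be summed along a chain. Its gradient must be orthogonal to every reaction of order at most $k$ that is at equilibrium. Accordingly, call $\xi\in\mb R^N$ \emph{tame at $p$} if all reactions $z$ of order at most $k$ satisfy $|z\cdot\xi|\leq1$, and those supported in the support of $p$ also satisfy
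\begin{align}
|z\cdot\xi|\leq|A_p(z)| .
\end{align}
Put $K=k^{13\cdot2^N}$. The next two lemmas are proven in Appendices~\ref{app:step} and \ref{app:M}.

\begin{lemma}[One step]\label{lem:step}
Suppose a $k$-step on $\mb C^N$ changes the ordered spectrum from $p$ to $p'$, and $\xi$ is tame at some point of the segment $[p,p']$. Then
\begin{align}
\xi\cdot(p'-p)\leq K\big(H(p')-H(p)\big).
\end{align}
\end{lemma}

\begin{lemma}[Almost conserved quantities]\label{lem:M}
Let $0<\theta\leq K^{-3}$ and $\|a\|_\infty\leq\theta$. There is a function $M$ on the ordered probability vectors in $\mb R^N$ such that:

i) $-2K\theta^2\leq M(p)-a\cdot p\leq0$ for all $p$.

ii) For all $p,p'$ there is a vector $\xi$, tame at some point of $[p,p']$, with $M(p')-M(p)\leq\xi\cdot(p'-p)$.
\end{lemma}

The strategy has a Euclidean precedent in the work of Kirchheim, Kopeck\'a and M\"uller on products of projections \cite{KKM}. Barriers adapted to the hyperplanes $z\cdot\log p=0$, and barriers that are minima of affine functions, appear in work on the persistence of reaction networks \cite{Craciun,OpenAI}. What we need in addition is uniformity up to the boundary of the simplex together with a constant of the optimal form $k^{O(2^N)}$.

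By the two lemmas, every $k$-step raises $M$ by at most $K$ times its entropy production. The same then holds for a chain from $p$ to $p'$. Let $\delta=D(p,p')$. If $\delta=0$ there is nothing to prove. Otherwise choose $\theta=\delta/K^3$ and $a_i=\theta\,\mathrm{sgn}(p_i'-p_i)$. We obtain
\begin{align}
K\big(H(p')-H(p)\big)\geq2\theta\delta-2K\theta^2\geq\theta\delta=\delta^2/K^3 .
\end{align}
Since $K^4=k^{52\cdot2^N}$, this is the claim.\hfill$\square$

\emph{The classical case.} Our construction uses only permutations, so Theorem~\ref{thm:upper} holds for probability distributions, with biased coins as catalysts. The proof of Theorem~\ref{thm:lower} uses $U$ only through a doubly stochastic matrix of transition probabilities. It therefore holds for permutations, and even if $U$ is replaced by any unital channel. Hence neither coherence nor free randomness improves Corollary~\ref{cor:sharp} by more than a constant number of levels.

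\emph{Conclusion and open problems.} The characterization of entropy in Ref.~\cite{Wilming2021} can be realized with catalysts of the smallest nontrivial size, at a cost in levels that we have determined up to an additive constant. We have not estimated the number of steps, and it would be interesting to know how it trades against the number of levels. The best constant in place of $52$ is also open. Finally, one may ask whether the same double exponential governs energy-conserving operations, with free energy in place of entropy.

\appendix

\section{Proof of Lemma~\ref{lem:route}}\label{app:route}

Here ``polynomial'' means bounded by an absolute power of $d/\epsilon\geq4$. Let $u$ be the uniform distribution. If $D(p',u)\leq\epsilon/2$, the empty route at $u$ suffices. Otherwise Pinsker's inequality gives $\log d-H(p')\geq\epsilon^2/2$. By concavity and Pinsker's inequality again, $\hat p'=(1-\epsilon/2)p'+(\epsilon/2)u$ satisfies
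\begin{align}
H(p')+\epsilon^3/4\leq H(\hat p')\leq\log d-\epsilon^2/4 .
\end{align}
By \eqref{eq:fannes} we can choose $\mu\leq\epsilon/2$, with $1/\mu$ polynomial, such that $\hat p=(1-\mu)p+\mu u$ has $\kappa:=H(\hat p')-H(\hat p)\geq\epsilon^3/8$. We construct a route from $\hat p$ to $\hat p'$.

We first find a path along which the entropy grows at the constant rate $\kappa$. Put $x=(1-t)\hat p+t\hat p'$ and $\gamma=(1-\lambda)e_1+\lambda x$ for $t,\lambda\in[0,1]$. Both vectors are ordered, and
\begin{align}
\partial_\lambda H(\gamma)=\sum_ix_i\log\frac{\gamma_1}{\gamma_i}\geq\frac\mu d\,\ell,\qquad\ell:=\log\frac{\gamma_1}{\gamma_d}.
\end{align}
As $\lambda$ goes from $0$ to $1$, the entropy increases strictly from $0$ to at least $H(\hat p)+t\kappa$. It takes the latter value at a unique $\lambda(t)$, and $\lambda(0)=\lambda(1)=1$. This defines a path $\gamma(t)$ from $\hat p$ to $\hat p'$.

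On the path, $\ell\geq\log(d\gamma_1)\geq\log d-H(\gamma)\geq\epsilon^2/4$. Moreover $\mu\log d\leq H(\gamma)\leq(2+\log d)\sqrt\lambda$, so $1/\lambda$ and all $1/\gamma_i$ are polynomial. By the implicit function theorem, the path is smooth and $\|\dot\gamma\|_1$ is polynomial.

Now fix $t$ and a positive integer $Q$, and evaluate affinities at $\gamma(t)$. We have $A(e_d-e_1)=\ell$ and $0\leq A(e_i-e_1)\leq\ell$. For each $1<i<d$ and each sign, there is therefore a reaction
\begin{align}
z_i^\pm=\pm Q(e_i-e_1)+n_2(e_d-e_1),\quad|n_2|\leq Q+2,
\end{align}
with affinity in $[\ell,2\ell]$. Any real vector $y$ with zero sum can be written as
\begin{align}
y=\sum_{1<i<d}\frac{|y_i|}Q\,z_i^{\mathrm{sgn}\,y_i}+\alpha(e_d-e_1),
\end{align}
and then $\alpha\ell\geq A(y)-2\ell\|y\|_1/Q$.

Take $y=(\gamma(t+\tau)-\gamma(t))/\tau$. For small $\tau$, uniformly in $t$, we have $A(y)\geq\kappa/2$ and $\|y\|_1$ polynomial. A polynomial $Q$ therefore makes $\alpha$ positive. All reactions used have affinity at least $\epsilon^2/4$ at $\gamma(t)$, so for small $\tau$ they form a route from $\gamma(t)$ to $\gamma(t+\tau)$. Finitely many such routes cover the path.\hfill$\square$

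\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

We may assume that the catalyst has dimension exactly $k$. Let $q$ be its ordered spectrum and $\bar p$ the point at which $\xi$ is tame. For $x=(i,b)$ put $s_x=\sqrt{p_iq_b}$, and define $s'_x,\bar s_x$ in the same way from $p',\bar p$.

Let $T_{xy}$ be the transition probability from the $x$th product eigenvector of $\rho\otimes\sigma$ to the $y$th product eigenvector of $\rho'\otimes\sigma$. The matrix $T$ is doubly stochastic, and the distribution $\sum_xT_{xy}s_x^2$ has marginals $p'$ and $q$. Therefore $\Delta H=H(p')-H(p)$ satisfies
\begin{align}\label{eq:hell}
\Delta H=\sum_{x,y}T_{xy}s_x^2\log\frac{s_x^2}{s_y'^2}\geq\sum_{x,y}T_{xy}(s_x-s_y')^2,
\end{align}
because relative entropy dominates squared Hellinger distance. By Birkhoff's theorem, $T_{xy}=\Pr[\pi x=y]$ for a random permutation $\pi$. With $E_\pi=\sum_x|s_x-s'_{\pi x}|$, we get $\mb E[E_\pi^2]\leq Nk\,\Delta H=:\varepsilon^2$.

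\emph{The spectrum changes little.} Let $\Delta_i=\sum_b|s_{i,b}-s'_{i,b}|$, so that $\Delta_i\leq k|s_{i,1}-s'_{i,1}|$. Suppose $p_i\geq p_i'$, the other case being symmetric. The function $F(t)=\max\{t-s'_{i,1},0\}$ is $1$-Lipschitz and vanishes at $s'_{l,b}$ for all $l\geq i$. Hence
\begin{align}
\frac{\Delta_i}k-\sum_{l<i}\Delta_l\leq\sum_x\big(F(s_x)-F(s_x')\big)\leq\mb E[E_\pi]\leq\varepsilon .
\end{align}
Induction over $i$ gives $\varepsilon+\sum_i\Delta_i\leq(k+1)^N\varepsilon$.

\emph{A potential on the catalyst.} Put $\ell(x,y)=\min\{1,2|\log(\bar s_x/\bar s_y)|\}$, read as $1$ if $\bar s_x\bar s_y=0$. We claim that there are numbers $\phi_b$ such that $f_{(i,b)}=\xi_i+\phi_b$ satisfies
\begin{align}\label{eq:lip}
f_y-f_x\leq\ell(x,y)\quad\text{for all }x,y.
\end{align}
These are constraints on the differences of $k$ unknowns. Such a system is solvable if the bounds have a non-negative sum around every simple cycle.

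A simple cycle consists of at most $k$ pairs $x_n=(i_n,b_n)$, $y_n=(j_n,b_{n+1})$, indexed cyclically. We need $z\cdot\xi\leq\sum_n\ell(x_n,y_n)$ for the reaction $z=\sum_n(e_{j_n}-e_{i_n})$, which has order at most $k$. If some $\ell(x_n,y_n)$ equals $1$, this follows from $|z\cdot\xi|\leq1$. Otherwise all populations involved are positive, the factors $q_b$ cancel, and the sum is at least $|A_{\bar p}(z)|\geq z\cdot\xi$. This proves the claim.

\emph{Summing over cycles of $\pi$.} Since the catalyst is returned,
\begin{align}\label{eq:sum}
\xi\cdot(p'-p)=\mb E\sum_xs_x^2(f_{\pi x}-f_x).
\end{align}
For one cycle of $\pi$, let $[\alpha,\beta]$ be the smallest interval containing all its $s_x$ and $s_x'$, and hence all its $\bar s_x$. Following the cycle shows that $\beta-\alpha\leq E_\pi+\sum_i\Delta_i$. The cycle contributes nothing if $\beta=0$. Otherwise \eqref{eq:lip} gives
\begin{align}
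|f_{\pi x}-f_x|\leq\min\{1,2\log(\beta/\alpha)\}\leq3(\beta-\alpha)/\beta .
\end{align}
These differences sum to zero around the cycle. In \eqref{eq:sum} we may thus replace $s_x^2$ by $s_x^2-\alpha^2$, which lies in $[0,2\beta(\beta-\alpha)]$. Each $x$ then contributes at most $6(\beta-\alpha)^2$, and
\begin{align}
\xi\cdot(p'-p)&\leq6Nk\,\mb E\Big[\big(E_\pi+\textstyle\sum_i\Delta_i\big)^2\Big]\nonumber\\
&\leq6N^2k^2(k+1)^{2N}\Delta H\leq K\Delta H .
\end{align}
This proves the lemma.\hfill$\square$

\section{How to construct almost conserved quantities}\label{app:M}

To prove Lemma~\ref{lem:M}, we compare $p$ with nearby vectors $g$ at which a subspace $V$ of reactions is in equilibrium, up to the shift $a$. Each subspace earns a reward. The rewards are chosen so that, at the best pair $(V,g)$, every reaction of order at most $k$ either lies in $V$ or is well away from equilibrium. Weighting rational subspaces by their covolumes is a device from the geometry of numbers; compare Ref.~\cite{EMM}.

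\emph{Subspaces and rewards.} For a subspace $V\subseteq\mb R^N$, let $V_j$ consist of the vectors in $V$ that vanish beyond coordinate $j$. Let $P(V)$ be the set of \emph{pivots}, the indices $j$ with $V_j\neq V_{j-1}$. Put
\begin{align}\label{eq:h}
h_j=(2k)^{2^{N-j}}=2k\prod_{l>j}h_l .
\end{align}
Call $V$ \emph{admissible} if for each pivot $j$ there is an integer vector $w_j\in V_j\setminus V_{j-1}$ with $\|w_j\|_1\leq h_j$. There are finitely many admissible subspaces, and if $V$ is admissible, so is every $V_j$.

For $g\in\mb R_{>0}^N$, measure lengths, distances and volumes in the norm $\|y\|^2=\sum_iy_i^2/g_i$. With $L=k^{13}$ and $V$ admissible, define
\begin{align}
\nu_V(g)&=\mathrm{covol}(V\cap\mb Z^N)^2\prod_{j\in P(V)}g_j,\\
\Lambda_V&=\prod_{j\in P(V)}L^{2^{N-j}},\qquad r_V(g)=\frac{\theta^2\Lambda_V}{\nu_V(g)},
\end{align}
where $\nu_{\{0\}}=1$. By the Cauchy--Binet formula, the squared covolume is a positive combination of terms $\prod_{i\in S}g_i^{-1}$, with $S\subseteq\{1,\ldots,N\}$. For $V_j$, only sets $S\subseteq\{1,\ldots,j\}$ occur. We need three facts.

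(F1) We have $1\leq\nu_{V_j}\leq\nu_V$, and hence $r_V\leq\bar r:=K\theta^2\leq K^{-5}$. Indeed, for a pivot $j$, a lattice basis for $V_{j-1}$ extends to one for $V_j$. The new vector has a nonzero integer $j$th entry, so its distance from $V_{j-1}$ is at least $g_j^{-1/2}$.

(F2) Let $V\subset V'$ be admissible, with one additional pivot $j$ in $V'$. Then every integer vector $y\in V'\setminus V$ satisfies $\nu_{V'}\leq g_j\,\mathrm{dist}(y,V)^2\,\nu_V$. This holds because $y$ and $V\cap\mb Z^N$ generate a full-rank sublattice of $V'\cap\mb Z^N$.

(F3) Call $g$ \emph{nearly ordered} if $g_l\leq2g_i$ whenever $i\leq l$. For such $g$ and $V,V'$ as in (F2), we have $r_{V'}\geq2r_V$. To see this, take $y=w_j$ in (F2), and use $g_j\|w_j\|^2\leq2h_j^2$ and $L^{2^{N-j}}\geq4h_j^2$.

\emph{Definition of $M$.} For a positive ordered probability vector $p$, put $u_i=\log(g_i/p_i)$, $\psi(t)=e^t-1-t$, and
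\begin{align}\label{eq:Phi}
\Phi_V(g)=\sum_ip_i\psi(u_i)-\sum_{j\in P(V)}g_j\,r_{V_j}(g).
\end{align}
The second sum is the reward. Define
\begin{align}
M(p)=a\cdot p+\min_{V,g}\Phi_V(g),
\end{align}
where $V$ is admissible and $v:=\log g-a$ satisfies $w\cdot v=0$ for all $w\in V$. The minimum exists, since $\Phi_V\geq\sum_ip_i(\psi(u_i)-\bar re^{u_i})$ tends to infinity with $u$. Fix a minimizer $(V,g)$, write $P=P(V)$, and set
\begin{align}
\xi=a-u=\log p-v .
\end{align}

\emph{The minimizer is close to $p$.} For each $i$, compare $(V,g)$ with the pair formed by $V_{i-1}$ and $(g_1,\ldots,g_{i-1},p_i,\ldots,p_N)$. This pair is feasible, and all terms of \eqref{eq:Phi} with index below $i$ are unchanged. Hence
\begin{align}
\sum_{l\geq i}p_l\psi(u_l)\leq\sum_{l\geq i,\,l\in P}p_le^{u_l}r_{V_l}.
\end{align}
Using $e^t\leq2\psi(t)+2$, $\bar r\leq1/4$ and $p_l\leq p_i$, we find $\psi(u_i)\leq4\sum_{l\in P}r_{V_l}\leq4N\bar r$. Thus $|u_i|\leq1/10$, so $\psi(u_i)\geq u_i^2/3$ and $g$ is nearly ordered. Now (F3) gives $\sum_{l\in P}r_{V_l}\leq2r_V$ and $\theta^2\leq r_V$. Therefore $u_i^2\leq24r_V$ and
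\begin{align}\label{eq:xi}
\|\xi\|_\infty\leq6\sqrt{r_V}.
\end{align}
The minimum is at least $-\bar r\sum_ig_i\geq-2\bar r$, and the pair $(\{0\},p)$ shows that it is at most $0$. This is property i).

\emph{Reactions outside $V$ are far from equilibrium.} We claim that every reaction $z\notin V$ of order at most $k$ satisfies
\begin{align}\label{eq:gap}
|z\cdot v|\geq24k\sqrt{r_V}.
\end{align}
Suppose not. We show that $V'=V+\mb Rz$ gives a smaller value of $\Phi$.

First, $V'$ is admissible. Start with $y=z$. While the last nonzero coordinate of $y$ is a pivot $l\in P$, replace $y$ by $(w_l)_l\,y-y_l\,w_l$. This removes that coordinate and multiplies $\|y\|_1$ by at most $h_l$. Since $z\notin V$, we end with an integer vector $w_j$ whose last nonzero coordinate is some $j\notin P$. By \eqref{eq:h}, $\|w_j\|_1\leq h_j$. Counting dimensions gives $P(V')=P\cup\{j\}$.

Let $\delta$ minimize $Q=\sum_ig_i\delta_i^2$ subject to $w\cdot\delta=0$ for $w\in V$ and $z\cdot\delta=-z\cdot v$. By duality, $Q=(z\cdot v)^2/\mathrm{dist}(z,V)^2$. The new pivot outweighs all later ones, in the sense that $L\Lambda_V\leq\Lambda_{V_j'}$. Using (F2), then (F1) and $L\geq2^{11}k^2$, we obtain
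\begin{align}\label{eq:Q}
Q\leq576k^2g_j\frac{\theta^2\Lambda_V}{\nu_{V'}}\leq\frac13\,g_j\,r_{V_j'}(g).
\end{align}

Next we show that all entries of $\delta$ are small, even those with tiny weight $g_i$. For $i\leq j$, \eqref{eq:Q} gives $\delta_i^2\leq\bar r$. For $i>j$, let $m_i=\max_{l<i}|\delta_l|$ and define a competitor $\tilde\delta$ as follows. It agrees with $\delta$ below $i$. For $l=i,\ldots,N$ in turn, $\tilde\delta_l$ is determined by $w_l\cdot\tilde\delta=0$ if $l\in P$, and is zero otherwise.

This vector is feasible, because $w_j\cdot\tilde\delta=w_j\cdot\delta$. Its entries have modulus at most $m_i\prod_{l\geq i}h_l\leq m_ih_i^2$. Minimality of $\delta$ yields
\begin{align}
\delta_i^2\leq\sum_{l\geq i}\frac{g_l}{g_i}\tilde\delta_l^2\leq2(N-i+1)h_i^4m_i^2\leq h_i^6m_i^2 .
\end{align}
Since $\prod_ih_i^3\leq K$, we conclude that $\|\delta\|_1\leq NK\sqrt{\bar r}\leq1/10$.

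Now put $g_i(t)=g_ie^{t\delta_i}$ and $\varphi(t)=\Phi_V(g(t))$. The vector $g(t)$ is feasible for $V$ for all real $t$, so $\varphi'(0)=0$. For $0\leq t\leq1$ it is nearly ordered. By Cauchy--Binet, each reward term $X_l=g_lr_{V_l}$ is the reciprocal of a positive combination of exponentials in $t$, with rates of modulus at most $\omega_l=\sum_{i\leq l}|\delta_i|$. Hence
\begin{align}
-X_l''\leq\omega_l^2X_l\leq\bar r\,g_l(t)\,\omega_l^2\leq2N\bar r\sum_ig_i(t)\delta_i^2 .
\end{align}
The first sum in \eqref{eq:Phi} has second derivative $\sum_ig_i(t)\delta_i^2$. So $\varphi''\leq(1+2N^2\bar r)e^{1/10}Q\leq2Q$ on $[0,1]$, and $\varphi(1)\leq\varphi(0)+Q$.

The vector $g(1)$ is also feasible for $V'$. Passing from $V$ to $V'$ there leaves the rewards with index below $j$ unchanged, and by (F3) it increases those with index above $j$. It also adds the reward with index $j$. By the same bound on the rates, this is at least $e^{-1/10}g_jr_{V_j'}(g)$, which exceeds $Q$ by \eqref{eq:Q}. Thus $\Phi_{V'}(g(1))<\Phi_V(g)$, a contradiction. This proves \eqref{eq:gap}.

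\emph{The gradient is tame.} Let $z$ have order at most $k$. By \eqref{eq:xi}, $|z\cdot\xi|\leq12k\sqrt{r_V}\leq1$. If $z\in V$, then $z\cdot\xi=z\cdot\log p$. If $z\notin V$, then \eqref{eq:gap} gives
\begin{align}
|z\cdot\log p|\geq|z\cdot v|-|z\cdot\xi|\geq|z\cdot\xi| .
\end{align}
So $\xi$ is tame at $p$.

The feasible pairs do not depend on $p$. Thus $M+H$ is a minimum of affine functions of $p$, and their slopes at the minimizers are locally bounded. It follows that $M$ is Lipschitz on every segment $[p,p']$ of positive ordered vectors. At each point, the smooth function of $p$ given by $a\cdot p+\Phi_V(g)$, with the minimizer held fixed, touches $M$ from above and has gradient $\xi$. The derivative of $M$ along the segment is therefore $\xi\cdot(p'-p)$ almost everywhere. At some point it is at least $M(p')-M(p)$, which is property ii).

Finally, $\|\xi\|_\infty\leq1$, so $M$ extends continuously to vectors with zero entries. Tameness is preserved under limits of $(\xi,p)$. By compactness, i) and ii) hold for the extension.\hfill$\square$

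\section{Size of a merged catalyst}\label{app:merge}

The following argument is in the spirit of the single-step bounds of Refs.~\cite{Variance,Rubboli}.

\begin{corollary}
Let $\rho,\rho'$ be states on $\mb C^d$ with equal entropy and different spectra. There is $c'>0$ such that, for all large $N$, some $2$-chain on $\mb C^N$ leads from $\rho$ to a state $\rho''$ for which every $d_C$-step from $\rho$ to $\rho''$ has $\log d_C\geq2^{c'2^N}$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper} we can take $\rho''$ within $\epsilon=2^{-\Omega(2^N)}$ of $\rho'$. By \eqref{eq:fannes}, $\Delta H=H(\rho'')-H(\rho)$ is also $2^{-\Omega(2^N)}$. The function $G(t)=\|\sqrt p\|_{2+t}-\|\sqrt{p'}\|_{2+t}$ is analytic near $0$, and it is not identically zero because the spectra differ. So there are $n,t_0>0$ with $|G(t)|\geq t^n$ for $0<t\leq t_0$.

Consider one step from $\rho$ to $\rho''$ with catalyst spectrum $q$. By \eqref{eq:hell} and Birkhoff's theorem, the vectors $\sqrt{p\otimes q}$ and $\sqrt{p''\otimes q}$ are, after a permutation, within Euclidean distance $\sqrt{\Delta H}$. Their $(2+t)$-norms therefore differ by at most $\sqrt{\Delta H}$. For $t=\min\{t_0,1/\log d_C\}$ we have $\|\sqrt q\|_{2+t}\geq d_C^{-t/4}\geq1/2$. Together with $\|\sqrt{p''}-\sqrt{p'}\|_2\leq\sqrt{2\epsilon}$, this gives
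\begin{align}
t^n\leq|G(t)|\leq2\sqrt{\Delta H}+\sqrt{2\epsilon}=2^{-\Omega(2^N)} .
\end{align}
For large $N$ this forces $t=1/\log d_C$, and the claim follows.
\end{proof}

\end{document}
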